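# A Short Proof of Asymptotic Normality and Efficiency under Directional Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Zenati, Kallus, Gretton, Khamaru and Bibaut (2026) prove a von Mises expansion and asymptotic normality for a ridge one-step estimator in directionally stable experiments. We derive their theorem from one normal equation and the fact that a linear combination of independent Gaussians is Gaussian. The proof uses no martingale limit theory. It also removes their Lindeberg condition and the product of nuisance errors in their remainder. A separate likelihood calculation shows that the same hypotheses make the estimator efficient. A second normal equation extends both conclusions to policies that learn from the rewards.

## 1 Introduction

When an experiment chooses its actions from its own history, the usual estimators can have non-Gaussian limits. Lai and Wei (1982) showed that least squares is still asymptotically normal if the design matrix is asymptotically deterministic. For a single linear target, Shen et al. (2026) weaken this requirement to *directional stability*, which concerns one quadratic form of that matrix.

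Their main result, Theorem 2 of their paper, is a von Mises expansion and a central limit theorem for a ridge one-step estimator in growing dimension. Its proof introduces an auxiliary expectation operator and splits the error into four terms. The first is treated by a martingale central limit theorem, the second by a matrix identity and Cauchy–Schwarz, the third by conditioning on the design, and the fourth by Cauchy–Schwarz again. We know of no other proof.

**Main message: the error is exactly a conditionally Gaussian term plus a ridge bias.** The second and fourth terms cancel, except for the ridge bias, so neither has to be estimated. Under the theorem's noise assumption, the first and third terms are both Gaussian given the design. Directional stability says that the normalized conditional variance of the first tends to one, and Slutsky's lemma finishes the proof.

**Relation to prior work.** The splitting of a corrected estimator into a noise term and a bias comes from the literature on the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014). The closest statement is Theorem 2.3 of Javanmard and Montanari (2014), and our identity (4) is its ridge analogue. The same algebra appears in adaptive regression (Deshpande et al., 2018) and for augmented balancing weights (Hirshberg and Wager, 2021; Bruns-Smith et al., 2023). Shen et al. themselves condition on the design to bound their third term. Our contribution is the observation that these two steps prove the whole theorem.

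A second line of work concerns efficiency in adaptive experiments (Zhang and van der Laan, 2025; Li and Simchi-Levi, 2026). We use regularity along a sequence of submodels, as Shen et al. do. Our lower bound follows Bickel's characteristic-function proof of the convolution theorem of Hájek (1970); see Roussas (1972). The stopping argument in Appendix A is a standard device of martingale limit theory (Hall and Heyde, 1980).

The paper contains three results.

- **A short proof of the main theorem.** Theorem 1 implies Theorem 2 of Shen et al., with fewer hypotheses and a smaller remainder. Its complete proof is in Section 4 and uses nothing that comes after it.
- **Reward-dependent designs.** The noise assumption of that theorem makes the design independent of the noise. Proposition 1 replaces this independence by conditions on the ridge penalty (Section 4).
- **Efficiency.** Theorem 2 shows that the estimator attains the convolution bound whenever the normality conditions of either result hold (Section 5).

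### 1.1 Data and Statistical Models

**Data.** In round $t\le T$, a context $X_t$ is drawn from a fixed law. An action $A_t$ is then drawn from a policy that may depend on $X_t$ and on the history $\mathcal F_{t-1}$. Put $Z_t=(X_t,A_t)$. Given $(\mathcal F_{t-1},Z_t)$, the outcome $Y_t$ has law $q_Y(\cdot\mid Z_t)$. We write $P$ for the law of the trajectory and call $Z_{1:T}$ the design.

**Statistical models.** The mean of $q_Y(\cdot\mid z)$ is $h(z)=\varphi(z)^\top\beta$, where $\varphi$ is a known feature map into $\mathbb R^d$ and $h$ determines $\beta$. The noise is $\varepsilon_t=Y_t-h(Z_t)$. The noise level $\sigma>0$ below is fixed. Every other object, including $d$, may depend on $T$, and we usually suppress that index.

### 1.2 Sequence of Target Estimands

The target is $\Psi=\nu^\top\beta$ for a deterministic vector $\nu\neq0$.

**Notation.** Let $P_T$ denote the average over the $T$ rounds, and put
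$$
\|f\|_T=(P_Tf^2)^{1/2},\qquad \widehat\Sigma=P_T(\varphi\varphi^\top).
$$
For a random $r_T\ge0$, the symbol $O_P(r_T)$ denotes a quantity whose absolute value is at most $r_T$ times a tight sequence.

## 2 Directional Stability

Fix a deterministic sequence of positive definite matrices $\widetilde\Sigma$, and define
$$
\widetilde a=\widetilde\Sigma^{-1}\nu,\qquad
\widetilde\alpha=\widetilde a^\top\varphi,\qquad
\widetilde\sigma_T^2=\sigma^2\nu^\top\widetilde a,\qquad
s_T=\frac{\widetilde\sigma_T}{\sqrt T}.
$$

**Assumption 1 (Directional stability).** $V_T:=\sigma^2\|\widetilde\alpha\|_T^2/\widetilde\sigma_T^2\to1$ in probability.

This is Assumption 4 of Shen et al., because
$$
V_T-1=\frac{\sigma^2}{\widetilde\sigma_T^2}\,
\nu^\top\widetilde\Sigma^{-1}(\widehat\Sigma-\widetilde\Sigma)\widetilde\Sigma^{-1}\nu .
$$

## 3 One-Step Estimator

Take deterministic penalties $\lambda_\alpha,\lambda_h\ge0$ for which the inverses below exist. Set
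$$
\widehat a=(\widehat\Sigma+\lambda_\alpha I)^{-1}\nu,\qquad
\widehat\beta=(\widehat\Sigma+\lambda_hI)^{-1}P_T(\varphi Y),
$$
and write $\widehat\alpha=\widehat a^\top\varphi$ and $\widehat h=\widehat\beta^\top\varphi$. The one-step estimator is
$$
\widehat\Psi=\nu^\top\widehat\beta+P_T\{\widehat\alpha\,(Y-\widehat h)\}.
$$
Note that $\widehat\alpha$ depends on the data only through the design.

## 4 Asymptotic Analysis

Define the ridge bias $B_T=\lambda_\alpha\widehat a^\top(\widehat\beta-\beta)$ and the two remainders
$$
r_T=\frac{\|\widehat\alpha-\widetilde\alpha\|_T}{\sqrt T}+|B_T|,\qquad
R_T=r_T+\|\widehat\alpha-\widetilde\alpha\|_T\,\|\widehat h-h\|_T. \tag{1}
$$
Shen et al. work with the larger one, $R_T$. The next condition is their Assumption 6.

**Assumption 2 (Gaussian noise).** Given $Z_{1:T}$, the vector $(\varepsilon_1,\dots,\varepsilon_T)$ has law $\mathcal N(0,\sigma^2I_T)$.

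**Theorem 1 (von Mises expansion and asymptotic normality).** *Under Assumption 2,*
$$
\widehat\Psi-\Psi=P_T(\widetilde\alpha\varepsilon)+O_P(r_T). \tag{2}
$$
*If in addition Assumption 1 holds and $r_T=o_P(\widetilde\sigma_T/\sqrt T)$, then*
$$
\frac{\sqrt T}{\widetilde\sigma_T}(\widehat\Psi-\Psi)\Rightarrow\mathcal N(0,1). \tag{3}
$$
*Since $r_T\le R_T$, both statements also hold with $R_T$ in place of $r_T$.*

*Proof.* Substitute $Y-\widehat h=\varepsilon-\varphi^\top(\widehat\beta-\beta)$ in the definition of $\widehat\Psi$. The normal equation $\nu-\widehat\Sigma\widehat a=\lambda_\alpha\widehat a$ gives
$$
\widehat\Psi-\Psi
=P_T(\widehat\alpha\varepsilon)+(\nu-\widehat\Sigma\widehat a)^\top(\widehat\beta-\beta)
=P_T(\widehat\alpha\varepsilon)+B_T. \tag{4}
$$
By Assumption 2, every function $f$ determined by the design satisfies
$$
P_T(f\varepsilon)\mid Z_{1:T}\ \sim\ \mathcal N\big(0,\ \sigma^2\|f\|_T^2/T\big). \tag{5}
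$$
For $f=\widehat\alpha-\widetilde\alpha$, this gives $P_T(f\varepsilon)=O_P(\|f\|_T/\sqrt T)$, and (4) becomes (2).

For $f=\widetilde\alpha$, it shows that $P_T(\widetilde\alpha\varepsilon)/s_T$ has the law of $\sqrt{V_T}\,G$, where $G$ is standard normal and independent of $V_T$. Since $V_T\to1$ and $r_T/s_T\to0$ in probability, (3) follows from (2) by Slutsky's lemma. ∎

**Remark 1 (Comparison of the statements).** Shen et al. write the leading term as $(P_T-\widetilde P^{(T)})(\widetilde\alpha\varepsilon)$. Their operator $\widetilde P^{(T)}$ vanishes on $\widetilde\alpha\varepsilon$ by definition, so this is the leading term of (2). Their $O(R_T)$ is a bound in probability.

Their printed statement has three slips, which we read in accordance with their proof.

- The normalization is printed as $\sqrt{T/\widetilde\sigma_T}$. Their proof uses $\sqrt T/\widetilde\sigma_T$.
- The bias is printed with coefficient $1/T$, and their proof takes $\lambda_\alpha=1/T$. Our $B_T$ equals their term for that penalty, and is no larger in absolute value for smaller penalties.
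- The bias is printed without an absolute value.

Appendix C shows that the statement is false if any one of these is read literally.

**Remark 2 (Why the product term disappears).** With their signs, the terms labelled (B) and (D) by Shen et al. are
$$
(\nu-\widehat\Sigma\widetilde a)^\top(\widehat\beta-\beta)
\qquad\text{and}\qquad
-(\widehat a-\widetilde a)^\top\widehat\Sigma(\widehat\beta-\beta).
$$
Bounding them separately produces the product in $R_T$, but their sum is $B_T$. Our proof also never uses the formula for $\widehat\beta$, so Theorem 1 holds for any initial estimator.

**Reward-dependent designs.** Assumption 2 makes the noise independent of the entire design. It therefore excludes policies that react to past noise, as LinUCB does. This restriction is part of the original theorem, and identity (4) does not depend on it. The following weaker assumption allows every policy.

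**Assumption 3 (Gaussian outcome law).** $q_Y(\cdot\mid z)=\mathcal N(h(z),\sigma^2)$.

Write $\Delta_T=P_T(\widetilde\alpha\varepsilon)/s_T$.

**Proposition 1.**

*(i) For every data set with $\widehat\Sigma\succeq\lambda_hI$,*
$$
\big|\widehat\Psi-\Psi-P_T(\widetilde\alpha\varepsilon)\big|
\le\|\widehat\alpha-\widetilde\alpha\|_T\Big(2\|\widehat h-h\|_T+\sqrt{\lambda_h}\,\|\beta\|_2\Big)+|B_T|.
$$

*(ii) Under Assumptions 1 and 3, $\Delta_T\Rightarrow\mathcal N(0,1)$.*

*(iii) Under Assumptions 1 and 3, suppose that $P(\widehat\Sigma\succeq\lambda_hI)\to1$, that $\lambda_h\|\beta\|_2^2=O(1/T)$, and that $R_T=o_P(s_T)$. Then $(\widehat\Psi-\Psi)/s_T=\Delta_T+o_P(1)$, and (3) holds.*

The proof is in Appendix A.

## 5 Efficiency Theory

We work under Assumption 3, which Assumption 2 implies. For $\theta\in\mathbb R$, let $P_\theta$ be the trajectory law with the same context law, policies and noise law as $P$, but with coefficient vector
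$$
\beta_\theta=\beta+\theta s_T\,\frac{\widetilde a}{\nu^\top\widetilde a}.
$$
This submodel stays inside the linear model, and its target is exactly $\Psi+\theta s_T$.

**Definition 1 (Regularity).** An estimator sequence $\check\Psi$ is *regular with limit $L$* if, for every fixed $\theta$, the law of $(\check\Psi-\Psi)/s_T-\theta$ under $P_\theta$ converges to the same probability law $L$.

**Theorem 2 (Convolution theorem and efficiency).** *Let Assumptions 1 and 3 hold.*

*(i) The limit of a regular estimator has the form $L=\mathcal N(0,1)*M$ for some probability law $M$.*

*(ii) An estimator with $(\check\Psi-\Psi)/s_T=\Delta_T+o_P(1)$ is regular with limit $\mathcal N(0,1)$.*

*In particular, $\widehat\Psi$ is regular and efficient under the hypotheses for (3) in Theorem 1, and under those of Proposition 1(iii).*

*Proof sketch.* The likelihood ratio is exactly $\exp(\theta\Delta_T-\theta^2V_T/2)$. It follows that the limiting characteristic function of the centered estimator under $P_\theta$ is entire in $\theta$. Regularity makes it constant in $\theta$, and evaluating it at an imaginary point exhibits the Gaussian factor. Appendix B gives the full proof.

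**Remark 3 (The pooled bound).** Shen et al. state their bound in terms of $\bar\Sigma=E\widehat\Sigma$, assuming $\nu\perp\ker\bar\Sigma$. To recover it, take $\widetilde\Sigma=\bar\Sigma+\Pi$, where $\Pi$ is the orthogonal projection onto $\ker\bar\Sigma$. Then $\widetilde a=\bar\Sigma^\dagger\nu$, and $\widetilde\sigma_T$ is their $\bar\sigma_T$. Assumption 1 becomes their Assumption 11. The path $\eta\mapsto P_{\eta s_T}$ has score $s_T\Delta_T$, which is their canonical gradient.

For Gaussian outcomes, Theorem 2 thus gives their bound without a Lindeberg condition or their requirement $\bar\sigma_T^2/T\to\infty$. It applies equally to any other stabilizing sequence $\widetilde\Sigma$, with regularity taken along the corresponding submodel.

## 6 Discussion

Under the hypotheses of Shen et al., the expansion and normality of the one-step estimator follow from the two exact formulas (4) and (5). Efficiency then needs no further assumption.

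We have not revisited their stability rates for LinUCB. Their lower bound is also stated for non-Gaussian noise, which we do not treat. That case is not needed for the efficiency of the estimator, because their normality theorem assumes Gaussian noise. A remaining question is which reward-dependent policies allow the product term in Proposition 1 to be dropped, as it is in Theorem 1.

## Appendix

The proof of Theorem 1 uses none of the following material.

- Appendix A proves Proposition 1.
- Appendix B proves Theorem 2.
- Appendix C justifies the corrections in Remark 1.

Throughout, put $u_t=\sigma\widetilde\alpha(Z_t)/(\widetilde\sigma_T\sqrt T)$, so that
$$
\Delta_T=\sum_{t=1}^Tu_t\varepsilon_t/\sigma,\qquad V_T=\sum_{t=1}^Tu_t^2 .
$$

### A Reward-dependent designs

*Proof of Proposition 1.* (i) By (4), it suffices to bound $(\widehat a-\widetilde a)^\top P_T(\varphi\varepsilon)$. The normal equation for $\widehat\beta$ reads
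$$
P_T(\varphi\varepsilon)=\widehat\Sigma(\widehat\beta-\beta)+\lambda_h(\widehat\beta-\beta)+\lambda_h\beta .
$$
The condition $\widehat\Sigma\succeq\lambda_hI$ says that $\sqrt{\lambda_h}\|v\|_2\le\|v^\top\varphi\|_T$ for all $v$. Take the inner product of the display with $\widehat a-\widetilde a$ and apply Cauchy–Schwarz. Each of the first two terms contributes at most $\|\widehat\alpha-\widetilde\alpha\|_T\|\widehat h-h\|_T$ in absolute value. The third contributes at most $\|\widehat\alpha-\widetilde\alpha\|_T\sqrt{\lambda_h}\|\beta\|_2$.

(ii) Let $u_t'=u_t\mathbf 1\{\sum_{j\le t}u_j^2\le2\}$, and form $\Delta_T'$ and $V_T'$ from these weights. Then $V_T'\le2$. Moreover $(\Delta_T',V_T')=(\Delta_T,V_T)$ on the event $\{V_T\le2\}$, whose probability tends to one.

Fix $\xi\in\mathbb R$. Given $(\mathcal F_{t-1},Z_t)$, the weight $u_t'$ is known and $\varepsilon_t/\sigma$ is standard normal. Hence the bounded factor $\exp\{i\xi u_t'\varepsilon_t/\sigma+\xi^2(u_t')^2/2\}$ has conditional mean one. Successive conditioning gives $E\,e^{i\xi\Delta_T'+\xi^2V_T'/2}=1$. Therefore
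$$
\big|e^{\xi^2/2}E\,e^{i\xi\Delta_T'}-1\big|
\le E\big|e^{\xi^2/2}-e^{\xi^2V_T'/2}\big|\to0
$$
by bounded convergence. So $\Delta_T'$, and with it $\Delta_T$, converges in law to $\mathcal N(0,1)$.

(iii) When $\lambda_h\|\beta\|_2^2=O(1/T)$, the bound in (i) is at most a constant times $R_T$. It holds with probability tending to one, so the claim follows from (ii). ∎

### B Efficiency Theory

We use two elementary facts (Billingsley, 1999, Theorems 3.5 and 3.6). Uniformly integrable variables that converge in law have means converging to the mean of the limit. Conversely, nonnegative integrable variables that converge in law, with means converging to the finite mean of the limit, are uniformly integrable.

*Proof of Theorem 2.* Passing from $P$ to $P_\theta$ shifts the conditional mean of $Y_t$ by $\theta\sigma u_t$. The context and policy factors cancel in the likelihood ratio, which leaves
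$$
\frac{dP_\theta}{dP}=\exp\big(\theta\Delta_T-\theta^2V_T/2\big). \tag{6}
$$

Put $S_T=(\check\Psi-\Psi)/s_T$. By Proposition 1(ii), the pair $(S_T,\Delta_T)$ is tight under $P$ in both parts of the theorem. Take a subsequence along which it converges in law to $(S,\Delta)$, where $\Delta$ is standard normal. For each real $\theta$, the ratios (6) converge jointly with this pair to $e^{\theta\Delta-\theta^2/2}$. The ratios and their limit all have mean one, so the ratios are uniformly integrable. Thus, for all real $\theta$ and $\xi$,
$$
E_{P_\theta}\,e^{i\xi(S_T-\theta)}\ \longrightarrow\
F_\xi(\theta):=e^{-i\xi\theta-\theta^2/2}\,E\,e^{i\xi S+\theta\Delta}. \tag{7}
$$

(i) Let $\phi_L$ be the characteristic function of $L$. Regularity gives $F_\xi(\theta)=\phi_L(\xi)$ for every real $\theta$. Since $\Delta$ has all exponential moments, $F_\xi$ is entire, so the equality holds for complex $\theta$ too. At $\theta=-i\xi$ it reads
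$$
\phi_L(\xi)=e^{-\xi^2/2}\,E\,e^{i\xi(S-\Delta)}.
$$
Hence $L=\mathcal N(0,1)*M$, where $M$ is the law of $S-\Delta$.

(ii) Here the whole sequence $(S_T,\Delta_T)$ converges, with $S=\Delta$. The limit in (7) is
$$
F_\xi(\theta)=e^{-i\xi\theta-\theta^2/2+(\theta+i\xi)^2/2}=e^{-\xi^2/2}
$$
for every $\theta$. This is regularity with limit $\mathcal N(0,1)$.

Finally, $\widehat\Psi$ satisfies the hypothesis of (ii), by (2) or by Proposition 1(iii). ∎

### C The three corrections

Take $d=1$, $\varphi\equiv1$ and i.i.d. standard normal noise, and write $\bar\varepsilon=P_T\varepsilon$. Then
$$
\widehat\beta-\beta=\frac{\bar\varepsilon-\lambda_h\beta}{1+\lambda_h},\qquad
\widehat\Psi-\Psi=\nu\,\frac{\bar\varepsilon+\lambda_\alpha(\widehat\beta-\beta)}{1+\lambda_\alpha}.
$$
In each example $\widetilde\Sigma\to1$, so the stability, Lindeberg and Gaussian assumptions of Shen et al. all hold.

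**Normalization.** Let $\nu=4$, $\beta=0$, $\widetilde\Sigma=1$ and $\lambda_\alpha=\lambda_h=1/T$. Then $\widetilde\sigma_T=4$ and $R_T=O_P(T^{-3/2})$. However, $\sqrt{T/\widetilde\sigma_T}\,(\widehat\Psi-\Psi)\Rightarrow\mathcal N(0,4)$.

**Coefficient of the bias.** Let $\nu=\beta=\lambda_h=1$, $\lambda_\alpha=T^{-1/4}$ and $\widetilde\Sigma=1+\lambda_\alpha$. Then $\widehat\alpha=\widetilde\alpha$, so the remainder with coefficient $1/T$ is $O_P(1/T)$. However, $T^{1/4}(\widehat\Psi-\Psi)\to-1/2$ in probability.

**Absolute value.** Let $\nu=\beta=\lambda_h=\widetilde\Sigma=1$ and $\lambda_\alpha=1/T$. With probability tending to one, $\widehat\beta<\beta$. On that event the signed bias cancels the product term, and the printed remainder equals $T^{-1/2}/(T+1)$. The true remainder is of larger order:
$$
\widehat\Psi-\Psi-\bar\varepsilon=\frac{\widehat\beta-\beta-\bar\varepsilon}{T+1}=-\frac{1+o_P(1)}{2T}.
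$$
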